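\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\title{Convergence or Chaos under Impulsive Releases:\\ A Sharp Threshold in a Species Competition Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far convergence results can be extended in the model of Alves, Oliva and Schaerer, in which a resident species $S_1$ with an Allee effect is controlled by equal, periodic releases of a competitor $S_2$. The answer depends on the number $\kappa=r_1K_0/(\delta_1K_1)$, which involves only the resident. If $\kappa\le1/2$, every solution converges to one with the period of the releases, whatever the growth rate of $S_2$ and the period and size of the releases. The constant $1/2$ is optimal. If $\kappa>1/2$ and $S_2$ grows slowly enough, an open set of periods and sizes produces a topological horseshoe at low resident density. If moreover $\kappa\le1$, then for a suitable period there is a strange attractor with an SRB measure for a set of release sizes of positive measure. The constructions rest on a singular limit in which the period map becomes the Deriso--Schnute recruitment map. With the published mosquito parameters, except for a sufficiently small growth rate of $S_2$, a horseshoe occurs even under the condition that was proposed as sufficient for global elimination of $S_1$.
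\end{abstract}

\section{Introduction}

A release program for biological control usually adds a fixed number of individuals at regular intervals. Its analysis tends to focus on the periodic state in which the target population is absent, and on conditions that make this state globally stable \cite{MG}. Such an analysis leaves open a more basic question: do the populations always settle into a regime with the period of the releases?

Alves, Oliva and Schaerer \cite{AOS} added impulsive releases to a model of competition between wild and Wolbachia-infected mosquitoes due to Campo-Duarte, Cardona-Salgado and Vasilieva \cite{CCV}. They constructed the periodic solution $(0,\overline S_2)$ without residents. Their Theorem~6 states that it is globally asymptotically stable whenever $\overline S_2$ stays above a level $K_1$ related to the resident's carrying capacity. A particular feature of the model is that the Allee factor multiplies the competition term. Below the Allee parameter $K_0$ this factor is negative, so the released species helps the resident and the interaction is of predator--prey type. Every successful intervention has to end in this region.

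Earlier work points in two directions. In periodic planar competitive systems, bounded solutions converge to solutions with the forcing period, by the theorems of de Mottoni and Schiaffino \cite{dMS} and Hale and Somolinos \cite{HS}. Recent contributions include a complete classification for a seasonal mosquito competition model \cite{NWXZ} and permanence criteria under multiplicative pulses \cite{CMP}. On the other hand, chaos has been proved for predator--prey systems with switching or impulses \cite{PZ,RH} and for periodically kicked limit cycles \cite{OS}. These results do not decide which behavior occurs in the model of \cite{AOS}.

We show that the answer is governed by $\kappa=r_1K_0/(\delta_1K_1)$, where $r_1$ and $\delta_1$ are the growth and death rates of the resident. All solutions converge, for every admissible competitor and every period and size of release, if and only if $\kappa\le1/2$. For every $\kappa>1/2$ we construct horseshoes, and for $1/2<\kappa\le1$ also strange attractors, provided the competitor grows slowly enough. For $\kappa\le1$ we prove that slow growth is necessary. The parameters of \cite{AOS} give $\kappa\approx0.706$. At their nominal growth rate of the competitor all solutions converge. At sufficiently small growth rates a horseshoe can coexist with the inequality $\overline S_2>K_1$. Thus \cite[Theorem~6]{AOS} fails as stated, and it cannot be repaired by weakening its conclusion to convergence to some periodic solution.

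The convergence proof combines the argument of \cite{dMS} with a contraction argument in the spirit of \cite{Ed,RBS}. The constructions use a reduction of the period map to the recruitment maps of Hassell \cite{Ha}, Deriso \cite{De} and Schnute \cite{Sc}. Maps of this kind have been derived from other continuous-time mechanisms, for example in \cite{GK}. To return from one dimension to two we follow Misiurewicz and Zgliczy\'nski \cite{MZ} and apply a theorem of Wang and Young \cite{WY}. To our knowledge, the threshold, the reduction and the existence of chaos are new for this model.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:dyn} proves convergence and identifies the limit of the period map. Section~\ref{sec:chaos} constructs the chaotic regimes and shows that the threshold is sharp. Section~\ref{sec:num} treats the mosquito parameters, and Section~\ref{sec:final} discusses the scope of the results. Three proofs are given in the appendices.

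\section{Model Formulation}\label{sec:model}

With releases of constant size $u>0$ and period $\tau>0$, the system of \cite{AOS} is
\begin{equation}\label{eq:model}
\begin{cases}
\dfrac{dS_1}{dt}=S_1\left(\psi_1-\dfrac{r_1}{K_1}(S_1+S_2)\right)\left(\dfrac{S_1}{K_0}-1\right)-\delta_1S_1, & t\ne k\tau,\\[3mm]
\dfrac{dS_2}{dt}=r_2S_2\left(1-\dfrac{S_1+S_2}{K_2}\right), & t\neq k\tau,\\[3mm]
S_1(t^+)=S_1(t),\qquad S_2(t^+)=S_2(t)+u, & t=k\tau,\ k\ge0,
\end{cases}
\end{equation}
with non-negative initial data. Species $S_i$ has birth rate $\psi_i$, death rate $\delta_i$ and growth rate $r_i=\psi_i-\delta_i$. Throughout the paper we fix five parameters with
\begin{equation}\label{eq:standing}
\psi_1>\delta_1>0,\qquad 0<K_0<K_2<K_1,
\end{equation}
and let $r_2$, $\tau$ and $u$ vary. The conditions $\delta_1<\delta_2<\psi_2<\psi_1$ of \cite{AOS} allow exactly the values $r_2\in(0,r_1)$, which we call \emph{admissible}. The other standing assumptions of \cite{AOS} involve only the five fixed parameters, and we do not need them.

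We write
\[
a=\frac{r_1}{K_1},\qquad \kappa=\frac{aK_0}{\delta_1},\qquad L=\frac{\psi_1+\delta_1}{a}>K_1,\qquad \ell=\frac{L}{K_2}>1 .
\]
The \emph{period map} $P$ sends the state at time $k\tau^+$ to the state at time $(k+1)\tau^+$. It is a flow map followed by a translation, hence a diffeomorphism onto its image. A solution converges to a $\tau$-periodic solution exactly when its $P$-orbit converges.

In the strip $\Sigma=\{0<S_1<K_0,\ S_2>0\}$ we use the variable $q=S_1/(K_0-S_1)\in(0,\infty)$. Since $1-S_1/K_0=1/(1+q)$ and $aS_1=\kappa\delta_1q/(1+q)$, the first equation of \eqref{eq:model} becomes
\begin{equation}\label{eq:q}
\frac{d\ln q}{dt}=a(S_1+S_2-L)-\delta_1q=a(S_2-L)-\delta_1q\left(1-\frac{\kappa}{1+q}\right).
\end{equation}

\section{Model Dynamics Analysis}\label{sec:dyn}

\subsection{Fundamental concepts}

We begin with the two notions of chaos used below and the tools that detect them.

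\begin{definition}
A continuous injective planar map $Q$ has a \emph{horseshoe} if there are $n\ge1$, a compact set $\Lambda=Q^n(\Lambda)$ and a continuous surjection $\Lambda\to\{0,1\}^{\mathbb Z}$ that carries $Q^n$ to the shift, such that every periodic sequence is the image of a point with the same period under $Q^n$.
\end{definition}

A horseshoe for $P$ gives positive topological entropy, periodic solutions with arbitrarily large minimal period, and uncountably many solutions that converge to no periodic solution.

\begin{definition}
A continuous function $f:V\to\R$ on an open interval \emph{stretches} if there are $n\geq1$ and disjoint compact intervals $J_0,J_1$ on which $f^n$ is defined, with the following property. For each $i$, the map $f^n$ sends one endpoint of $J_i$ strictly to the left of $J_0\cup J_1$ and the other strictly to the right.
\end{definition}

\begin{lemma}[compare \cite{MZ}]\label{lem:horse}
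Let $f:V\to\R$ be continuous.
\begin{enumerate}
\item[(i)] If $f$ maps a nondegenerate compact interval into itself and consists there of finitely many affine pieces with slopes of modulus greater than $1$, then $f$ stretches.
\item[(ii)] Let $\Phi=(\Phi_1,0)$ be continuous on an open set $U\supset V\times\{0\}$, and suppose that $f=\Phi_1(\cdot,0)$ stretches. Then there is a compact set $\mathcal K\subset U$ such that every continuous injective map that is uniformly close enough to $\Phi$ on $\mathcal K$ has a horseshoe in $\mathcal K$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:horse}.

\begin{definition}
An invariant probability measure is an \emph{SRB measure} if it has a positive Lyapunov exponent almost everywhere and its conditional measures on unstable manifolds are absolutely continuous. By a \emph{strange attractor} we mean a set $\bigcap_{n\ge0}Q^n(X)$ carrying an SRB measure, where $X$ is a rectangle that $Q$ maps into its interior.
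\end{definition}

If $Q$ contracts area, an SRB measure has no zero exponent. Its ergodic components then describe the statistics of a set of initial states of positive Lebesgue measure \cite{PS}.

The next statement is a special case of the main theorem of \cite{WY}. Its first two conditions place $f_{\hat G}$ in the Misiurewicz class used there; see also \cite{WY1}.

\begin{theorem}[Wang and Young \cite{WY}]\label{thm:WY}
Let $J$ be a compact interval and $X=J\times[-\rho,\rho]$. Let $\Phi_G:X\to(\operatorname{int}J)\times\{0\}$ be smooth in $(G,w,z)$, for $G$ in a compact interval around $\hat G$, and write $\Phi_G(w,0)=(f_G(w),0)$. Assume the following.
\begin{enumerate}
\item Each $f_G$ has negative Schwarzian derivative and a single critical point $w_0$, which is interior and nondegenerate. All cycles of $f_{\hat G}$ are repelling, that is, have multipliers of modulus greater than $1$.
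\item For some $n$ and some periodic point of $f_{\hat G}$, with continuation $o(G)$, the function $f_G^n(w_0)-o(G)$ has a simple zero at $\hat G$.
\item $\partial_z\Phi_{\hat G}(w_0,0)\ne0$.
\end{enumerate}
Fix $C\ge1$. Let $Q_G:X\to X$ be a smooth family of embeddings with $\max_X|\det DQ_G|\le C\min_X|\det DQ_G|$. If $Q$ is close enough to $\Phi$ in the $C^3$ norm in $(G,w,z)$, then $Q_G$ has an SRB measure for a set of $G$ of positive Lebesgue measure.
\end{theorem}

\subsection{Behavior of system solutions}

On the axis $S_1=0$ the period map is
\begin{equation}\label{eq:axis}
S_2\longmapsto \frac{K_2S_2e^{r_2\tau}}{K_2+S_2(e^{r_2\tau}-1)}+u .
\end{equation}
This function is increasing, concave, bounded and positive at $0$. It therefore has a unique fixed point, which attracts the whole axis and increases with $u$. This is the solution $(0,\overline S_2)$ of \cite[Theorem~3]{AOS}.

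\begin{lemma}\label{lem:basic}
All solutions of \eqref{eq:model} are bounded. The strip $\Sigma$ is forward invariant, and along a solution in $\Sigma$ the variable $q$ is bounded and $\liminf S_2\ge K_2-K_0$. A solution that never enters $\Sigma$ converges to a $\tau$-periodic solution.
\end{lemma}

\begin{proof}
The population $S_1$ decreases when $S_1>\psi_1/a$. By comparison, the values of $S_2$ at the times $k\tau^+$, $k\geq1$, are at most the supremum of \eqref{eq:axis}. Between releases $S_2$ decreases when $S_2>K_2$. Hence solutions are bounded.

On the line $S_1=K_0$ we have $S_1'=-\delta_1K_0<0$, so $\Sigma$ is forward invariant. Equation \eqref{eq:q} then bounds $q$. The inequality $S_2'\ge r_2S_2(1-(K_0+S_2)/K_2)$ gives the lower bound on $S_2$.

A solution that never enters $\Sigma$ either lies on the axis $S_1=0$ or satisfies $S_1>K_0$ at all times. In the second case we argue as in \cite{dMS}. The differences $d_i(t)=S_i(t+\tau)-S_i(t)$ are continuous, because the jumps cancel. The system is competitive on the convex set $\{S_1>K_0,\ S_2\ge0\}$, so $(d_1,d_2)$ solves a linear system with non-positive off-diagonal coefficients. The quadrants $\{d_1\ge0\ge d_2\}$ and $\{d_1\le0\le d_2\}$ are therefore forward invariant. If neither is ever reached, then $d_1$ and $d_2$ never vanish. In all cases both coordinates of the $P$-orbit are eventually monotone, and so they converge.
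\end{proof}

\subsection{Convergence to periodic solutions}

Inside $\Sigma$ the comparison argument is unavailable. We replace it by contraction in logarithmic coordinates.

\begin{theorem}\label{thm:conv}
Assume that either
\begin{equation}\label{eq:conv}
\text{\rm(a)}\quad \kappa\le\frac12,\qquad\text{or}\qquad
\text{\rm(b)}\quad \kappa\le1\ \text{ and }\ r_2>\frac{aK_0K_2}{4(K_2-K_0)} .
\end{equation}
Then, for all $\tau>0$ and $u>0$, every solution of \eqref{eq:model} converges to a $\tau$-periodic solution.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic} we need only consider $\Sigma$. Use the coordinates $(\ln q,\gamma\ln S_2)$ with $\gamma=aK_2/r_2$. Between releases they satisfy \eqref{eq:q} and $(\gamma\ln S_2)'=a(K_2-S_1-S_2)$. A tangent vector $(\xi,\eta)$ therefore obeys
\begin{equation}\label{eq:var}
\xi'=(A-D)\xi+B\eta,\qquad \eta'=-A\xi-B\eta,
\end{equation}
with the positive coefficients
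\[
A=aS_1\Big(1-\frac{S_1}{K_0}\Big)=\frac{\kappa\delta_1q}{(1+q)^2},\qquad B=\frac{r_2S_2}{K_2},\qquad D=\delta_1q .
\]
Note that $A<\kappa D$ and $A\le aK_0/4$. A release leaves $\xi$ unchanged and multiplies $\eta$ by $S_2/(S_2+u)\in(0,1)$. For a nonzero solution of \eqref{eq:var}, the zeros of $\xi$, $\eta$ and $\xi+\eta$ are isolated, because the derivatives there are $B\eta$, $-A\xi$ and $-D\xi$, respectively. The derivatives below are taken away from these zeros.

In case (a), put $\Omega=\Sigma$ and $\|(\xi,\eta)\|=|\xi|+|\eta|$. Then
\[
\|(\xi,\eta)\|'\le(2A-D)|\xi|<0 .
\]

In case (b), put $\Omega=\Sigma\cap\{S_2>aK_0K_2/(4r_2)\}$. The level in this definition is below $K_2-K_0$, so $\Omega$ is forward invariant and every solution in $\Sigma$ enters it. In $\Omega$ we have $A<B$ and $A<D$. For the norm $\|(\xi,\eta)\|=\max\{|\xi|,|\eta|,|\xi+\eta|\}$ we find
\[
\|(\xi,\eta)\|'=
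\begin{cases}
-D|\xi|, & \xi\eta>0,\\
(A-D)|\xi|-B|\eta|, & \xi\eta<0,\ |\xi|>|\eta|,\\
A|\xi|-B|\eta|, & \xi\eta<0,\ |\xi|<|\eta|,
\end{cases}
\]
and all three expressions are negative.

A release increases neither norm, since it replaces $(\xi,\eta)$ by a convex combination of $(\xi,\eta)$ and $(\xi,0)$. The set $\Omega$ is convex in our coordinates. Integrating along segments, we obtain in both cases
\begin{equation}\label{eq:contr}
\|P(p)-P(p')\|<\|p-p'\|\qquad\text{for distinct }p,p'\in\Omega .
\end{equation}

Let $p_k=P^k(p)$ be an orbit in $\Omega$, and suppose that it has a limit point $o\in\Omega$. We use Edelstein's argument \cite{Ed}. The sequence $\|p_{k+1}-p_k\|$ is non-increasing, and its limit equals both $\|P(o)-o\|$ and $\|P^2(o)-P(o)\|$. By \eqref{eq:contr}, $P(o)=o$. Then $\|p_k-o\|$ is non-increasing, so $p_k\to o$.

If there is no limit point in $\Omega$, the bounds of Lemma~\ref{lem:basic} force $S_1(k\tau)\to0$. In the original coordinates, the limit set is then a compact subset of the axis that $P$ maps onto itself. Since \eqref{eq:axis} is increasing, the largest and smallest points of this set are fixed. They coincide, and the solution converges to $(0,\overline S_2)$.
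\end{proof}

\subsection{The period map for a slow competitor}

We now let $r_2\to0$ with $T=r_2\tau$ fixed. By \eqref{eq:q}, a rare resident grows when $S_2>L$ and declines when $S_2<L$. We choose releases for which these two effects nearly cancel over a period. Define
\begin{equation}\label{eq:const}
\begin{gathered}
Y_+=K_2\frac{e^{\ell T}-1}{e^T-1},\qquad Y_-=K_2\frac{1-e^{-\ell T}}{1-e^{-T}},\qquad u_T=Y_+-Y_-,\\
\lambda=e^{-(2\ell-1)T},\qquad c=\frac{L-Y_-+\lambda(Y_+-L)}{L-K_2}.
\end{gathered}
\end{equation}
Let $Y(s)$ solve $Y'=Y(1-Y/K_2)$ with $Y(0)=Y_+$. It decreases to $Y(T)=Y_-$, and
\begin{equation}\label{eq:mean}
\int_0^TY\,ds=K_2\ln\Big(1+\frac{Y_+(e^T-1)}{K_2}\Big)=LT .
\end{equation}
Hence $Y_-<L<Y_+$ and $c>0$. For $u=u_T$ we have $\overline S_2(t)=Y(r_2t)$ on $(0,\tau]$.

On the interval $W=\{w:(\kappa-1)e^w<1\}$, which is all of $\R$ if $\kappa\le1$, put
\begin{equation}\label{eq:I}
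I(w)=\int_0^1\frac{e^w\,d\theta}{1+(1-\kappa)\theta e^w}
=\begin{cases}\dfrac{\ln(1+(1-\kappa)e^w)}{1-\kappa},&\kappa\ne1,\\[2mm] e^w,&\kappa=1.\end{cases}
\end{equation}

\begin{proposition}\label{prop:limit}
For each $T>0$ there is $\beta=\beta(T)>0$ with the following property. Take
\begin{equation}\label{eq:scaling}
r_2=\varepsilon,\qquad \tau=T/\varepsilon,\qquad u=u_T+\beta G\varepsilon .
\end{equation}
In suitable coordinates $(w,z)$, which depend on $T,G,\varepsilon$ and are affine in $(\ln q,S_2)$, the map $P$ converges as $\varepsilon\to0$ to
\begin{equation}\label{eq:F}
F_{T,G}(w,z)=\Big(w+G+z-(1-\kappa+c\kappa)I(w),\ \lambda\big(z-c\kappa I(w)\big)\Big).
\end{equation}
The convergence holds with all derivatives in $(G,w,z)$, uniformly on compact subsets of $\R\times W\times\R$. For initial states in such a subset, $S_1=O(\sqrt\varepsilon)$ throughout the period.
\end{proposition}

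The proof is in Appendix~\ref{app:limit}.

As $T\to\infty$ we have $\lambda\to0$, $Y_-\to K_2$ and $\lambda Y_+\to0$, so $c\to1$. Thus $F_{T,G}$ converges, in the same sense, to
\begin{equation}\label{eq:Finf}
F_{\infty,G}(w,z)=(h_G(w)+z,\,0),\qquad h_G=G+\varphi,\qquad \varphi(w)=w-I(w).
\end{equation}
Consequently, on a given compact set, $P$ is as close to $F_{\infty,G}$ as we wish if we first fix a large $T$ and then take any sufficiently small $\varepsilon$. We record that
\begin{equation}\label{eq:phi}
\varphi'(w)=\frac{1-\kappa e^w}{1+(1-\kappa)e^w},\qquad \varphi''(w)=-\frac{e^w}{(1+(1-\kappa)e^w)^2}<0 .
\end{equation}
The only critical point is $w_0=-\ln\kappa$, and $\varphi\to-\infty$ at both ends of $W$.

\begin{remark}
In the variable $n=e^w$, the map $h_G$ is the Deriso--Schnute map
\[
n\longmapsto e^Gn\,\big(1+(1-\kappa)n\big)^{-1/(1-\kappa)} .
\]
This is Hassell's map for $\kappa<1$, Ricker's map in the limit $\kappa=1$, and the logistic map for $\kappa=2$. For $\kappa<1$ the slope of $h_G$ tends to $-\kappa/(1-\kappa)$ as $w\to\infty$. This slope passes $-1$ at $\kappa=1/2$, exactly where condition (a) of Theorem~\ref{thm:conv} ends.
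\end{remark}

\section{Chaotic Release Regimes}\label{sec:chaos}

\subsection{Horseshoes and sharpness of the threshold}

We first give an explicit criterion for a fixed value of $T$.

\begin{proposition}\label{prop:criterion}
Suppose that
\begin{equation}\label{eq:criterion}
\frac{1+\lambda}{1+\lambda+c}<\kappa<1 .
\end{equation}
Then for every sufficiently large $G$ there is $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$, the period map with parameters \eqref{eq:scaling} has a horseshoe in $\Sigma$. The same holds for all nearby values of $(r_2,\tau,u)$.
\end{proposition}

\begin{proof}
Put $M=c\kappa/(1-\kappa)$ and $\mu=M-\lambda$. Condition \eqref{eq:criterion} gives $\mu>1$. Write $x^\pm=\max\{\pm x,0\}$. The difference $(1-\kappa)I(w)-w^+$ is bounded on $\R$. Hence, as $G\to\infty$, the maps $G^{-1}F_{T,G}(Gw,Gz)$ converge uniformly to
\[
(w,z)\longmapsto\big(1+w+z-(1+M)w^+,\ \lambda(z-Mw^+)\big).
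\]
The substitution $w=(1-\lambda)x$, $z=\lambda(w-1)+(1-\lambda)y$ turns this map into
\[
H(x,y)=\big(1+y-\mu x^+-(1+\lambda)x^-,\ \lambda x^-\big).
\]
Let $U$ be the open set where the first component of $H$ is positive. It contains $V\times\{0\}$, where $V=(-1/(1+\lambda),1/\mu)$. On $U$ the second component of $H^2$ vanishes. For $x\in V$ we have $H^2(x,0)=(f(x),0)$, where
\[
f(x)=1-\mu+\mu^2x^++\nu x^-,\qquad \nu=\lambda+\mu(1+\lambda)>1 .
\]
The points $p=1/(1+\mu)$ and $p'=-\mu^2/((1+\mu)\nu)$ lie in $V$, and $f(p')=f(p)=p$.

If $f(0)\ge p'$, then $f$ maps $[p',p]$ into itself and stretches by Lemma~\ref{lem:horse}(i). If $f(0)<p'$, take $J_0=[p'-d,-d]$ and $J_1=[d,p+d]$ with $d>0$ small. The outer endpoints are sent to $p+\nu d$ and $p+\mu^2d$, both greater than $p+d$. The inner endpoints are sent below $p'-d$. So $f$ stretches in this case too.

Lemma~\ref{lem:horse}(ii) therefore applies to $\Phi=H^2$. Fix $G$ large. By Proposition~\ref{prop:limit}, for all small $\varepsilon$ the map $P^2$, written in the coordinates $(x,y)$, is close enough to $H^2$ on $\mathcal K$. With the coordinates held fixed, this closeness persists under small changes of $(r_2,\tau,u)$.
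\end{proof}

\begin{theorem}\label{thm:chaos}
Let $\kappa>1/2$. For every sufficiently small $r_2>0$, each of the following holds on its own nonempty open set of pairs $(\tau,u)$.
\begin{enumerate}
\item[(i)] The period map has a horseshoe in $\Sigma$.
\item[(ii)] There is a nonempty open set of initial states whose solutions converge to no $\tau$-periodic solution.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The left side of \eqref{eq:criterion} tends to $1/2$ as $T\to\infty$. So Proposition~\ref{prop:criterion} covers $1/2<\kappa<1$.

Let $\kappa\ge1$, so that $I(w)\ge e^w$ by \eqref{eq:I}. For large $G$ there is a unique $b\in W$ with $b>w_0$ and $h_G(b)=-2G$. Since $e^b/2\le e^b-b\le3G$, we have $b\le\ln(6G)$. Therefore, for large $G$,
\[
h_G(w_0)>b,\qquad h_G(w_0-1)>b,\qquad h_G(b)<w_0,\qquad h_G(-2G)<-G<w_0 .
\]
The disjoint intervals $[-2G,w_0-1]$ and $[w_0,b]$ lie in $W$ and in $h_G([w_0,b])$. Let $J_0,J_1$ be their preimages under the decreasing map $h_G|_{[w_0,b]}$. Then $h_G^2$ sends the endpoints of each $J_i$ to opposite sides of $[w_0,b]$, so $h_G$ stretches. Now apply Lemma~\ref{lem:horse}(ii) to $F_{\infty,G}$, and take first $T$ large and then $\varepsilon$ small.

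(ii) The function $d\mapsto d+\varphi(w_0+d)-\varphi(w_0)$ is positive for small $d>0$. Because $\kappa>1/2$, it tends to $-\infty$ as $w_0+d$ approaches the right end of $W$. Let $d>0$ be a zero, and put $G=w_0+d-\varphi(w_0)$. Then $h_G$ exchanges $w_0$ and $w_0+d$, and
\[
F_{\infty,G}^2(w,z)=\big(w_0+O(|w-w_0|^2+|z|),\,0\big).
\]
For small $\rho$, the rectangle $R=\{|w-w_0|\le\rho,\ |z|\le\rho^2\}$ satisfies $F_{\infty,G}^2(R)\subset\operatorname{int}R$ and $F_{\infty,G}(R)\cap R=\emptyset$. Both properties pass to $P$ for $T$ large and then $\varepsilon$ small. Orbits starting in $R$ then alternate between the disjoint compact sets $R$ and $P(R)$.

Both parts use only uniform closeness on a compact set, so their conclusions persist for nearby $(\tau,u)$.
\end{proof}

Theorems~\ref{thm:conv} and~\ref{thm:chaos} together give the main result.

\begin{corollary}[Sharp threshold]\label{cor:sharp}
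For parameters satisfying \eqref{eq:standing}, the following are equivalent.
\begin{enumerate}
\item $2r_1K_0\le\delta_1K_1$.
\item For all admissible $r_2$ and all $\tau,u>0$, every solution converges to a $\tau$-periodic solution.
\item For all admissible $r_2$ and all $\tau,u>0$, this convergence holds for a dense set of initial states.
\item For no admissible $r_2$ and no $\tau,u>0$ does the period map have a horseshoe.
\end{enumerate}
\end{corollary}

\subsection{Strange attractors}

A horseshoe may attract only a null set of initial states. We now show that the constant $1/2$ is also optimal for chaos that is seen from a set of positive measure.

\begin{lemma}\label{lem:mis}
Let $1/2<\kappa\le1$. There are $\hat G$ and a compact interval $J$ such that $h_G(J)\subset\operatorname{int}J$ for $G$ near $\hat G$, and the family $f_G=h_G|_J$ satisfies conditions 1 and 2 of Theorem~\ref{thm:WY}.
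\end{lemma}

The proof is in Appendix~\ref{app:mis}.

\begin{theorem}\label{thm:srb}
Let $1/2<\kappa\le1$. For every sufficiently small $r_2>0$ there are a period $\tau$ and a set of release sizes $u$ of positive Lebesgue measure for which $P$ has a strange attractor in $\Sigma$. The map $P$ contracts area near this attractor, in the coordinates $(w,z)$.
\end{theorem}

\begin{proof}
Take $\hat G$ and $J$ from Lemma~\ref{lem:mis}. For small $\rho$ and $G$ near $\hat G$, the map $\Phi_G=F_{\infty,G}$ sends $X=J\times[-\rho,\rho]$ into $(\operatorname{int}J)\times\{0\}$. Condition 3 of Theorem~\ref{thm:WY} holds because $\partial_z\Phi_G=(1,0)$. From \eqref{eq:F},
\[
\det DF_{T,G}=\frac{\lambda}{1+(1-\kappa)e^w}\in(0,1).
\]
The ratio of the extreme values of this determinant on $X$ is a number $C_0$ independent of $T$ and $G$. Put $C=2C_0$. Fix $T$ so large that $F_{T,G}$ maps $X$ into its interior and lies in the open $C^3$ neighborhood of $\Phi$ given by Theorem~\ref{thm:WY}. By Proposition~\ref{prop:limit}, the same is true of $P$ for all small $\varepsilon$. Moreover, $\det DP$ then lies in $(0,1)$ and varies by a factor of at most $C$ on $X$. Theorem~\ref{thm:WY} gives a set of $G$ of positive measure, and $u=u_T+\beta G\varepsilon$ is a nonconstant affine function of $G$.
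\end{proof}

\section{Numerical Example}\label{sec:num}

Table~1 of \cite{AOS} lists
\begin{equation}\label{eq:table}
\psi_1=0.32667,\quad \delta_1=0.03333,\quad K_0=30,\quad K_1=374,\quad K_2=300,
\end{equation}
and its nominal rates for the second species give $r_2=0.14667$. Its ranges $\psi_2\in[0.18,0.25]$ and $\delta_2\in[2/42,2/8]$ overlap, so they also contain arbitrarily small admissible values of $r_2$. Table~\ref{tab:values} shows our constants for $T=\ln2$. Each entry is the rounded value of a closed formula, and no simulation is involved.

\begin{table}[ht]
\centering
\caption{Constants for the parameters \eqref{eq:table} and $T=\ln 2$.}\label{tab:values}
\begin{tabular}{cccccccc}
\toprule
$\kappa$ & $L$ & $Y_-$ & $Y_+$ & $u_T$ & $\lambda$ & $c$ & $\frac{1+\lambda}{1+\lambda+c}$\\
\midrule
0.7060 & 458.99 & 392.23 & 566.34 & 174.11 & 0.2398 & 0.5818 & 0.6806\\
\bottomrule
\end{tabular}
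\end{table}

\begin{corollary}\label{cor:table}
Take the parameters \eqref{eq:table}.
\begin{enumerate}
\item[(i)] If $r_2\ge0.0066$, every solution converges to a $\tau$-periodic solution, for all $\tau,u>0$.
\item[(ii)] For every sufficiently small $r_2$ and $\tau=(\ln2)/r_2$, there is a release size $u=u_T+O(r_2)$ such that $\overline S_2(t)>K_1$ for all $t$ and $P$ has a horseshoe.
\end{enumerate}
\end{corollary}

\begin{proof}
The bound on $r_2$ in \eqref{eq:conv}(b) equals $0.006536\ldots$, which gives (i). Table~\ref{tab:values} shows that \eqref{eq:criterion} holds. Proposition~\ref{prop:criterion} then gives a horseshoe for $u=u_T+\beta Gr_2$ with a fixed $G>0$. Since $u>u_T$, we have $\overline S_2(t)>Y(r_2t)\ge Y_->374$ on $(0,\tau]$.
\end{proof}

\begin{remark}
Part (ii) satisfies the hypothesis of \cite[Theorem~6]{AOS} and contradicts its conclusion. The proof given there treats $S_1/K_0-1$ as positive, which cannot remain true along a solution with $S_1\to0$. In our example $(0,\overline S_2)$ is also unstable. Indeed, by \eqref{eq:q} and \eqref{eq:mean}, its transverse multiplier is $\exp\big(a\int_0^\tau(\overline S_2-L)\,dt\big)>1$.

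Theorem~\ref{thm:srb} also applies to \eqref{eq:table}. It uses large $T$, however, and we do not claim that its attractors occur under the condition $\overline S_2>K_1$.
\end{remark}

\section{Final Remarks}\label{sec:final}

The inequality $2r_1K_0\le\delta_1K_1$ describes exactly those residents for which equal periodic releases always lead to a response of the same period. Beyond it, a slow competitor can produce overcompensation. Once per period the resident has a short outbreak, which slightly depletes the competitor. Below $K_0$ the competitor supports the resident, so a large outbreak is followed by a much smaller one.

The chaotic regimes constructed here have release periods of order $1/r_2$ and resident densities $O(\sqrt{r_2})$, and we have no explicit bound on how small $r_2$ must be. They rely on the change of sign of the Allee factor. They therefore limit what can be proved about \eqref{eq:model}, but they are not a prediction for field populations. Two questions remain open: how large $r_2$ can be in a chaotic regime, and whether Theorem~\ref{thm:srb} holds for all $\kappa>1$.

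\appendix

\section{Proof of Lemma~\ref{lem:horse}}\label{app:horse}

(i) We use two results from \cite[Chapter~4]{ALM}. By the Misiurewicz--Szlenk theorem, a continuous piecewise monotone interval map has entropy $\max\{0,\lim n^{-1}\ln\operatorname{Var}f^n\}$. This is positive under our assumption. By Misiurewicz's theorem, if a continuous interval map has positive entropy, then for every $m$ there are an iterate $f^n$ and $m$ nondegenerate closed intervals with disjoint interiors, each of whose images under $f^n$ contains all of them.

Take $m=5$ and number the intervals $E_1,\dots,E_5$ from left to right. Choose $J_0\subset E_2$ and $J_1\subset E_4$ whose endpoints are sent to $\min E_1$ and $\max E_5$. These intervals show that $f$ stretches.

(ii) For small $\rho>0$, the map $\Phi^n$ is defined on the rectangles $R_i=J_i\times[-\rho,\rho]$ and has two properties there. Its second component has modulus less than $\rho$. Its first component lies strictly to the left of $J_0\cup J_1$ on one vertical side of $R_i$, and strictly to the right on the other. Let $\mathcal K\subset U$ be a compact neighborhood of $\bigcup_{0\le j<n}\Phi^j(R_0\cup R_1)$. If $Q$ is close enough to $\Phi$ on $\mathcal K$, then $Q^n$ has the same two properties.

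Let $(i_j)_{j\in\mathbb Z/m}$ be a periodic sequence of symbols. On the box of all tuples of points $(w_j,z_j)\in R_{i_j}$, consider the $2m$ functions
\[
(Q^n)_1(w_j,z_j)-w_{j+1},\qquad z_{j+1}-(Q^n)_2(w_j,z_j).
\]
The first has opposite signs on the two faces where $w_j$ is extreme. The second has opposite signs on the faces $z_{j+1}=\pm\rho$. By the Poincar\'e--Miranda theorem these functions have a common zero, which is a periodic orbit of $Q^n$ with the given itinerary.

Let $\Lambda$ be the closure of the union of these orbits. Then $Q^n$ is a homeomorphism of $\Lambda$. The itinerary map is continuous because $R_0\cap R_1=\emptyset$. Its image is compact and dense, hence equal to $\{0,1\}^{\mathbb Z}$. \qed

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

\emph{Step 1: rescaling.} Use the time $s=\varepsilon t\in[0,T]$. Let $s_0\in(0,T)$ be the point where $Y(s_0)=L$, and put
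\[
\Psi(s)=a\int_{s_0}^s(Y-L),\qquad g_\varepsilon(s)=\frac{e^{\Psi(s)/\varepsilon}}{\int_0^Te^{\Psi/\varepsilon}} .
\]
The function $\Psi$ is smooth and strictly concave, with maximum $0$ at $s_0$. Hence the probability densities $g_\varepsilon$ concentrate at $s_0$. Since $\Psi(s)\ge-C(s-s_0)^2$ for some $C$, we have $\sup g_\varepsilon=O(\varepsilon^{-1/2})$. By \eqref{eq:mean}, $g_\varepsilon(0)=g_\varepsilon(T)$.

Define $Z=(\omega,\zeta)$ by
\begin{equation}\label{eq:subst}
q=\frac{\varepsilon}{\delta_1}g_\varepsilon(s)e^{\omega},\qquad S_2=Y(s)+\frac{\varepsilon\zeta}{a}.
\end{equation}
Equations \eqref{eq:model} and \eqref{eq:q} become, exactly,
\begin{align*}
\frac{d\omega}{ds}&=\zeta-g_\varepsilon e^\omega\Big(1-\frac{\kappa}{1+q}\Big),\\
\frac{d\zeta}{ds}&=\Big(1-\frac{2Y}{K_2}\Big)\zeta-\frac{\varepsilon\zeta^2}{aK_2}-g_\varepsilon e^\omega\frac{\kappa S_2}{K_2(1+q)} .
\end{align*}
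Write this system as $Z'=\mathbf f_\varepsilon(s,Z)+g_\varepsilon(s)\mathbf b_\varepsilon(s,Z)$. For bounded $Z$ we have $q=O(\sqrt\varepsilon)$, and so
\[
\mathbf f_\varepsilon\to\mathbf f=\big(\zeta,\ (1-2Y/K_2)\zeta\big),\qquad
\mathbf b_\varepsilon\to\mathbf b=-e^\omega\big(1-\kappa,\ \kappa Y/K_2\big).
\]
The convergence holds with all $Z$-derivatives, uniformly for $s\in[0,T]$ and bounded $Z$.

\medskip
\emph{Step 2: passage to the limit.} We use a change of time familiar from impulsive control \cite{BR}. Put $\theta=s+\int_0^sg_\varepsilon\in[0,T+1]$. Let $s_\varepsilon(\theta)$ be the inverse function, and let $\chi_\varepsilon=s_\varepsilon'\in(0,1)$. Then
\begin{equation}\label{eq:theta}
\frac{dZ}{d\theta}=\chi_\varepsilon\,\mathbf f_\varepsilon(s_\varepsilon,Z)+(1-\chi_\varepsilon)\,\mathbf b_\varepsilon(s_\varepsilon,Z).
\end{equation}
The functions $s_\varepsilon$ are increasing and $1$-Lipschitz. By concentration of $g_\varepsilon$, they converge uniformly to the function $s_*$ that equals $\theta$ on $[0,s_0]$, equals $s_0$ on $[s_0,s_0+1]$, and equals $\theta-1$ on $[s_0+1,T+1]$. On each of these intervals $s_*'$ is $0$ or $1$, so $\chi_\varepsilon-s_*'$ has a constant sign there. Uniform convergence of $s_\varepsilon$ thus implies $\chi_\varepsilon\to s_*'$ in $L^1$.

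Consequently, for every $k$ and every closed ball $\mathcal B$, the right side of \eqref{eq:theta} is bounded in $C^k(\mathcal B)$ uniformly in $\theta$ and small $\varepsilon$, and it converges in $L^1([0,T+1];C^k(\mathcal B))$ to
\[
s_*'\,\mathbf f(s_*,Z)+(1-s_*')\,\mathbf b(s_*,Z).
\]
Take a compact set of initial values for which the limit equation has solutions on all of $[0,T+1]$. Choose a ball containing these solutions in its interior. By Gronwall's inequality, for small $\varepsilon$ the solutions of \eqref{eq:theta} stay in this ball and converge uniformly. In particular $S_1=O(\sqrt\varepsilon)$. Applying the same inequality successively to the variational equations gives convergence of all derivatives with respect to the initial value.

\medskip
\emph{Step 3: the limit map.} A limit solution follows the linear field $\mathbf f$ from $s=0$ to $s_0$, then $\mathbf b(s_0,\cdot)$ for one unit of time, and then $\mathbf f$ from $s_0$ to $T$. Denote its state at the end of the first stage by $(w,\hat\zeta)$. This is an invertible linear function of $Z(0)$, and we use it as a coordinate for the initial state.

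During the second stage $e^{-\omega}$ changes at the constant rate $1-\kappa$. The solution therefore exists for a unit of time exactly when $w\in W$, and then $\int e^\omega\,d\theta=I(w)$. The state after this stage is
\begin{equation}\label{eq:jump}
(\omega_1,\zeta_1)=\big(w-(1-\kappa)I(w),\ \hat\zeta-\kappa\ell I(w)\big).
\end{equation}

Now take $u=u_T+\varepsilon v/a$. Because $g_\varepsilon(0)=g_\varepsilon(T)$, the release sends $(\omega,\zeta)$ at $s=T$ to $(\omega,\zeta+v)$ at $s=0$, for every $\varepsilon$. The function $E(s)=Y'(s)/Y'(s_0)$ is positive and solves $E'=(1-2Y/K_2)E$. Using \eqref{eq:mean} and $Y'(s_0)=-\ell(L-K_2)$, we get
\[
\frac{E(T)}{E(0)}=\lambda,\qquad \int_{s_0}^TE+\lambda\int_0^{s_0}E=\frac c\ell .
\]
Hence the third stage, the release and the first stage of the next period together send $(\omega_1,\zeta_1)$ to
\begin{equation}\label{eq:return}
\Big(\omega_1+\frac c\ell\zeta_1+k_1v,\ \lambda\zeta_1+k_2v\Big),\qquad k_2=\frac1{E(0)},\quad k_1=k_2\int_0^{s_0}E .
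\end{equation}
Finally, set
\[
z=\frac c\ell\Big(\hat\zeta-\frac{k_2v}{1-\lambda}\Big),\qquad G=k_3v,\qquad k_3=k_1+\frac{ck_2}{\ell(1-\lambda)}>0 .
\]
The composition of \eqref{eq:jump} and \eqref{eq:return} is then \eqref{eq:F}, and $\beta=1/(ak_3)$. The parameter $G$ enters only through affine maps that do not depend on $\varepsilon$, so derivatives in $G$ converge as well. \qed

\section{Proof of Lemma~\ref{lem:mis}}\label{app:mis}

\emph{Step 1: the family.} Since $\kappa\le1$, the maps $h_G$ are analytic on $\R$. By \eqref{eq:phi}, their critical point is nondegenerate. Put $v=I'(w)>0$ and $\sigma=(1-\kappa)v\in[0,1)$. Then $h_G'=1-v$ and $v'=v(1-\sigma)$, so
\[
2h_G'h_G'''-3(h_G'')^2=-v(1-\sigma)(2-4\sigma+v+v\sigma).
\]
This is negative because $v\ge2\sigma$. Hence the Schwarzian derivative is negative.

Let $G_0=I(w_0)$, so that $h_{G_0}$ fixes $w_0$. There is $G_1>G_0$ such that $h_{G_1}$ stretches. For $\kappa=1$ this was shown in the proof of Theorem~\ref{thm:chaos}. For $\kappa<1$ it follows from the proof of Proposition~\ref{prop:criterion} with $\lambda=0$ and $c=1$, since stretching survives small uniform perturbations.

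Choose $J=[j_-,j_+]$ containing the stretched intervals, with $j_+>h_{G_1}(w_0)$ and $j_-<\min\{w_0,h_{G_0}(j_+)\}$. For $G\in[G_0,G_1]$ we have $h_G(w)>w$ when $w<w_0$. It follows that $h_G(J)\subset\operatorname{int}J$, and that all cycles lie in the \emph{core} $[h_G^2(w_0),h_G(w_0)]$. The entropy of $h_{G_1}|_J$ is positive. That of $h_{G_0}|_J$ is zero, since this map is monotone on its image.

\medskip
\emph{Step 2: a preperiodic critical point.} We use the following facts about unimodal maps on their cores, due to Milnor and Thurston, Guckenheimer, and Singer; see \cite[Sections~II.4, II.6 and III.1]{CE} and \cite[Chapter~II]{MS}.
\begin{itemize}
\item[(K1)] Entropy is a non-decreasing function of the kneading sequence. A family of unimodal maps that is continuous in the $C^1$ topology realizes every kneading sequence between those of its end maps.
\item[(K2)] Suppose a map with negative Schwarzian derivative has the kneading sequence of a tent map with slope greater than $1$ and strictly preperiodic turning point. Then the two maps are topologically conjugate on their cores, and all cycles are repelling.
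\item[(K3)] If the Schwarzian derivative is negative and the critical orbit lands on a repelling cycle, then all cycles are repelling.
\end{itemize}

Let $N\ge2$ be a power of $2$. The tent map with slope $2^{1/N}$ has entropy $(\ln2)/N$. On an interval around the turning point, its $N$th iterate is a full tent map. The fixed endpoint of this interval has minimal period $N/2$ and negative multiplier, and the turning point lands on it after $2N$ steps.

By (K1) and (K2), for every large $N$ there is $G_*\in(G_0,G_1)$ for which $h_{G_*}$ is conjugate to this tent map on the core. Fix such an $N$, and let $p=h_{G_*}^{2N}(w_0)$ be the point corresponding to the fixed endpoint. The other fixed point of the full tent map has preimages converging to that endpoint. Thus there are points $\tilde o\ne p$, arbitrarily close to $p$, whose orbits avoid $w_0$ and land on a repelling cycle.

\medskip
\emph{Step 3: transversality.} Let $p(G)$ be the analytic continuation of $p$, and let $m(G)<-1$ be its multiplier under $h_G^{N/2}$. Let $\chi_G$ be the Koenigs coordinate near $p(G)$. It is jointly analytic and satisfies
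\[
\chi_G(p(G))=0,\qquad \chi_G\circ h_G^{N/2}=m(G)\chi_G .
\]
Choose $\tilde o$ as above within a symmetric interval of this coordinate, and let $\tilde o(G)$ be its analytic continuation as a preperiodic point. Put
\[
\alpha(G)=\frac{\chi_G(h_G^{2N}(w_0))}{\chi_G(\tilde o(G))} .
\]
Then $\alpha(G_*)=0$. If $\alpha$ vanished identically, analyticity would give $h_G^{2N+N/2}(w_0)=h_G^{2N}(w_0)$ for all real $G$. This fails at the parameter that Step~2 provides with $2N$ in place of $N$, where the critical orbit lands on a cycle of minimal period $N$. So $\alpha$ has a zero of some finite order $k\ge1$ at $G_*$.

For all large $j$ of a suitable parity, the intermediate value theorem gives a solution $\hat G_j>G_*$ of
\[
\alpha(G)m(G)^j=1
\]
with $\hat G_j-G_*$ exponentially small in $j$. At $\hat G_j$ the logarithmic derivative of the left side is $k/(\hat G_j-G_*)+O(j)$, which is nonzero for large $j$. Fix such a $j$ and put $\hat G=\hat G_j$. Then $h_G^{2N+jN/2}(w_0)-\tilde o(G)$ has a simple zero at $\hat G$.

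The orbit of $\tilde o(\hat G)$ avoids $w_0$, so the zero remains simple when both terms are iterated until $\tilde o(G)$ reaches its repelling cycle. This is condition 2 of Theorem~\ref{thm:WY}. Condition 1 follows from Step~1 and (K3). \qed

\end{document}
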